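# Secure Multi-terminal Strong Coordination Can Require a Key as Large as the Eavesdropper's Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders, each sharing its own secret key with a decoder, must coordinate the decoder's action with their sources over a finite-alphabet multiple-access wiretap channel. The sources and the action must be hidden from an eavesdropper. The one-time pad suggests that the key rates need never exceed a constant fixed by the target distribution, and the known outer bound never asks for more. We show that no such constant exists in general. Whenever secure coordination is feasible, each key rate can be reduced to the eavesdropper's capacity per source symbol plus the conditional entropy of the action. For one fixed function of three independent bits, we construct channels of arbitrarily large eavesdropper capacity on which this bound is met exactly, with or without cribbing.

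We then classify two families of targets, without side information or cribbing: functions of independent sources, and lossless transmission of an arbitrary source pair. If the target is a product of independent uniform group elements together with independent local labels, then keys at the source entropies suffice on every feasible channel, after an arbitrarily small increase in bandwidth. For every other target in these families, the upper bound is approached to within any factor greater than one, at suitable bandwidth ratios and on channels of arbitrarily large eavesdropper capacity.

## I. Introduction

Agents that coordinate their actions over a shared medium often need to conceal those actions, and secret key is the usual resource for doing so. For one sender and one message, Shannon's one-time pad [2] gives a guarantee that does not involve the adversary: a key as long as the compressed message is enough, however good the eavesdropper's channel is. We ask whether such a guarantee survives when two senders hold different keys.

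Our setting is that of Ramachandran, Oechtering and Skoglund [1]. Two encoders observe sources $X_1^n$ and $X_2^n$ and use a multiple-access wiretap channel (MAC-WT). A decoder with side information $W^n$ produces an action $Y^n$. The four sequences must look i.i.d. with a target law $q$ and independent of the eavesdropper's output. The keys are pairwise, so each is known to the decoder and to one encoder only.

Strong coordination was formulated in [3] and solved for a noiseless link in [4]. Noisy resource channels were treated in [5], a single-sender wiretap channel in [6], and noiseless multiple-access networks in [7]. The closest work is [1]. It gives a separation-based inner bound, an outer bound, and an exact result for conditionally independent sources and deterministic links when one key is unlimited. It also studies cribbing between the encoders, as does [8] without secrecy. Every lower bound on a key rate in [1] is at most a constant that depends only on the target.

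Separation can be suboptimal on a multiple-access channel, both for correlated sources [9] and for computation [10]. Goldenbaum, Boche and Poor [11] showed that a modulo-2 sum of suitable sources can be computed over a matched channel with no key, when each source is protected individually. Keys longer than the message occur in covert communication [12], but there the eavesdropper's output law is prescribed. We know of no earlier instance of the model of [1] in which a fixed target needs unboundedly large keys.

The reason for large keys is as follows. When the channel must be used without separation, an encoder may be unable to encrypt its input, because the other encoder cannot adapt to a key it does not hold. The input must then be buried in enough randomness to saturate the eavesdropper's channel. If that randomness also disturbs the decoder, it has to come from the key.

**Main Contributions.**

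- We bound each key rate, for every target and every feasible channel, in terms of the eavesdropper's capacity (Theorem 1).
- We prove a dichotomy for functions of independent sources and for lossless transmission, without side information or cribbing and with the bandwidth ratio as a parameter (Theorem 2). Labelled group products keep a one-time pad guarantee. For all other targets in these families, Theorem 1 is asymptotically tight.
- We show that cribbing can save an unbounded number of key bits for a one-bit target, at a suitable bandwidth ratio (Corollary 1).
- We find the exact key region of an example that uses the channel once per source symbol, as in [1], and meets Theorem 1 with equality (Theorem 3). The outer bound of [1] is therefore loose by an unbounded factor. The example also shows that the cribbing inner bound of [1] does not hold as stated.

Several tools are borrowed. Theorem 1 uses soft covering [13], [4]. Our eavesdropper is a wiretap channel of type II, handled by coset coding [14] and the argument behind Han's inequality [15]. The masking of group products follows Kilian [16]. That each encoder must describe its whole source is a standard fact in function computation [17], and conditionally independent copies are a standard converse device [18].

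**Notations:** Logarithms are binary, $h$ is the binary entropy function, and $\|\cdot\|$ is total variation distance. Bold letters denote sequences. Functions act on sequences letter by letter.

Section II gives the model, Section III the general results, and Section IV the example. Sections V–VIII contain the proofs, with two lemmas deferred to the appendices. Section IX concludes.

## II. System Model

All alphabets are finite. Fix a target $q_{X_1X_2WY}$ and a memoryless MAC-WT $p(\tilde y,\tilde z|\tilde x_1,\tilde x_2)$. The triple $(X_1^n,X_2^n,W^n)$ is i.i.d. according to $q$. The keys $K_j$, uniform on $[1:2^{nR_{0j}}]$, are independent of each other and of this triple. The channel is used $m=\lfloor\kappa n\rfloor$ times, where $\kappa>0$ is the *bandwidth ratio*. The model of [1] is the case $\kappa=1$.

**Definition 1.** A *code* consists of randomized maps $(X_j^n,K_j)\mapsto\tilde X_j^m$ for $j=1,2$, and a randomized map $(K_1,K_2,W^n,\tilde Y^m)\mapsto Y^n$. With *cribbing*, Encoder 1 also observes $\tilde X_2^m$.

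**Definition 2.** The region $\mathcal R_\kappa$ is the closure of the set of pairs $(R_{01},R_{02})$ for which some sequence of codes satisfies

$$\big\|P_{X_1^nX_2^nW^nY^n\tilde Z^m}-q^{n}\,P_{\tilde Z^m}\big\|\to0. \tag{1}$$

The region with cribbing is $\mathcal R_\kappa^{\rm crib}$. Coordination is *feasible* if the relevant region is nonempty.

By continuity of entropy, (1) implies

$$I(X_1^n,X_2^n;\tilde Z^m)=o(n). \tag{2}$$

When $W=\varnothing$ and the target is $Y=f(X_1,X_2)$, condition (1) says two things: the block error probability vanishes, and $\tilde Z^m$ is asymptotically independent of the sources in total variation. The *eavesdropper's capacity* is

$$C_E=\max_{p(\tilde x_1,\tilde x_2)}I(\tilde X_1,\tilde X_2;\tilde Z).$$

## III. Main Results

We begin with a ceiling on the useful key rate.

**Theorem 1 (Universal Upper Bound).** *Let $\bar R=\kappa C_E+H(Y|X_1,X_2,W)$. If $(R_{01},R_{02})\in\mathcal R_\kappa$, then $(\bar R,R_{02})$ and $(R_{01},\bar R)$ belong to $\mathcal R_\kappa$, and hence so does $(\bar R,\bar R)$. The same holds for $\mathcal R_\kappa^{\rm crib}$.*

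For a deterministic target the ceiling is $\kappa C_E$, which does not involve the target at all. The next theorem decides, for two families, when a ceiling that does not involve the channel is available instead.

**Definition 3.** A target with $W=\varnothing$ is a *labelled group product* if $X_1$ and $X_2$ are independent and there are a finite group $\mathcal G$ and functions $(T_j,G_j)$ of $X_j$ such that:

- $G_j$ is uniform on $\mathcal G$ and independent of $T_j$;
- $Y$ and $(T_1,T_2,G_1G_2)$ determine each other.

**Theorem 2 (Dichotomy).** *Let $W=\varnothing$, and let the target be of one of two kinds:*

*(I) $Y=f(X_1,X_2)$ with $X_1,X_2$ independent;*

*(II) $Y=(X_1,X_2)$ with an arbitrary source law.*

*Then the following statements hold.*

*(a) Suppose the target is a labelled group product. On every MAC-WT, if $\mathcal R_\kappa$ is nonempty, then $(H(X_1),H(X_2))\in\mathcal R_{\kappa'}$ for all $\kappa'>\kappa$.*

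*(b) Suppose it is not, and let $\eta>0$. There are a nondegenerate interval of bandwidth ratios and a family of MAC-WTs with unbounded $C_E$ such that, for each of these ratios and channels, $\mathcal R_\kappa$ is nonempty and*

$$(1-\eta)\,\kappa C_E\ \le\ \min_{(R_{01},R_{02})\in\mathcal R_\kappa}\max\{R_{01},R_{02}\}\ \le\ \kappa C_E .$$

Because (b) holds on an interval, the small increase in bandwidth allowed in (a) does not remove it.

The modulo-2 sum of independent fair bits falls under (a). Their AND, their integer sum and the erasure target of [1, Example 1] fall under (b). So does the modulo-2 sum of independent nonconstant bits if one of them is biased. Lossless transmission falls under (a) exactly when the sources are independent.

**Corollary 1 (Unbounded Saving from Cribbing).** *Let $X_1=X_2$ be a fair bit that the decoder must reproduce. The channels in Theorem 2(b) can be chosen so that, throughout the interval, $\mathcal R_\kappa^{\rm crib}$ contains a pair with $R_{01}+R_{02}=1$.*

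## IV. Example: Three Source Bits Can Need Arbitrarily Many Key Bits

**Example 1.** Let $X_1=(X_1(0),X_1(1))$ and $X_2$ consist of three independent fair bits. Let $W=\varnothing$ and

$$Y=(X_2,\ X_1(X_2)).$$

This is the selection function of [8, Example 1], with the selector added to the output.

Fix an even $L\ge2$. The channel inputs are $\tilde x_1=(c_0,c_1)\in\{0,1\}^2$ and $\tilde x_2=u=(u_0,\dots,u_L)\in\{0,1\}^{L+1}$. The channel draws $J$ uniformly from $\{0,\dots,L\}$ and outputs

$$\tilde Y=\big(J,\ u_J,\ c_{u_0\oplus\cdots\oplus u_L}\big),\qquad \tilde Z=\big(J,\ (u_\ell)_{\ell\ne J}\big).$$

Here $C_E=L$.

**Theorem 3 (Exact Region).** *In Example 1,*

$$\mathcal R_1=\mathcal R_1^{\rm crib}=\{(R_{01},R_{02}):R_{01}\ge0,\ R_{02}\ge L\}.$$

*More generally, let $1\le\kappa\le3/2$. Every pair in $\mathcal R_\kappa^{\rm crib}$ has $R_{02}\ge(3-2\kappa)L$, and $\big(0,\,(3-2\kappa)L+2(\kappa-1)\big)\in\mathcal R_\kappa$.*

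*Proof of achievability.* Write $\mathbf 1$ for the all-ones word, which has odd parity. Any $L$ coordinates of a uniform word of given parity are uniform.

For $\kappa=1$, Encoder 1 sends $X_1$. Encoder 2 sends $k\oplus X_2\mathbf 1$, where the key $k$ is a uniform even-parity word and costs $L$ bits. The decoder obtains $X_2=u_J\oplus k_J$ and receives $X_1(X_2)$. The eavesdropper sees uniform bits whatever the sources are.

For $\kappa=3/2$, two source symbols are handled in three channel uses. In the first use, Encoder 1 sends its first symbol, and Encoder 2 sends a privately drawn uniform word whose parity is its first bit. In the other two uses, Encoder 1 sends the two bits of its second symbol, one per use, with $c_0=c_1$. In those same uses Encoder 2 sends its two source bits, each one-time padded and multiplied by $\mathbf 1$. This is error-free and perfectly secret, with $R_{02}=1$.

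Applying the second scheme to a fraction $2(\kappa-1)$ of the source symbols gives the stated pair. The converse is in Section VIII. ∎

**Remark 1.** In this example the right-hand sides of the three key constraints of [1, Theorem 2] are at most $\log|\mathcal X_1||\mathcal X_2|=3$. The true requirement is $L$.

**Remark 2.** In [1, Theorem 4], take $U_2=X_2$ and $U_1=X_1(X_2)$. Take independent fair bits $V_1,V_2$, with $\tilde X_1=(V_1,V_1)$ and $\tilde X_2=V_2\mathbf 1$. All eight inequalities there then hold at $(R_{01},R_{02})=(0,1)$, a pair that Theorem 3 excludes. That inner bound therefore needs a further restriction. It lets $U_1^n$ depend on $U_2^n$, which Encoder 1 need not be able to recover from $\tilde X_2^n$ without $K_2$. No result of [1] is used below.

## V. Proof of Theorem 1

We replace $K_2$ by a short list of its values. The argument for $K_1$ is identical, and cribbing plays no role.

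Take codes satisfying (1), and put $O=(X_1^n,X_2^n,W^n,Y^n,\tilde Z^m)$. Draw $k_1,\dots,k_M$ independently from the law of $K_2$, and let $\hat P=M^{-1}\sum_iP_{O|K_2=k_i}$. For every law $\Pi$ and every $\lambda>0$,

$$\mathbb E\|\hat P-P_O\|\le\Pr\{P(O|K_2)>\lambda\Pi(O)\}+\tfrac12\sqrt{\lambda/M}. \tag{3}$$

To see this, split $P(o|k)$ according to whether it exceeds $\lambda\Pi(o)$. The large part contributes at most the first term. The empirical mean of the other part has variance at most $\lambda\Pi(o)P(o)/M$. Summing the standard deviations over $o$ by Cauchy–Schwarz gives the second term.

Let $\omega$ be the capacity-achieving output law of the eavesdropper's channel, so that $D(p_{\tilde Z|\tilde x_1,\tilde x_2}\|\omega)\le C_E$ for all inputs. Take $\Pi=q^n\omega^m$, and write $\Sigma=(X_1^n,X_2^n,W^n)$. Since $\Sigma$ is independent of $K_2$,

$$\frac{P(O|K_2)}{\Pi(O)}\le\frac{P(\tilde Z^m|\Sigma,K_2)}{p(\tilde Z^m|\tilde X_1^m,\tilde X_2^m)}\cdot\frac{p(\tilde Z^m|\tilde X_1^m,\tilde X_2^m)}{\omega^m(\tilde Z^m)}\cdot\frac1{q^n(Y^n|\Sigma)} .$$

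Fix $\delta>0$. Each of the following holds with probability tending to one.

- The first factor is at most $2^{n\delta}$, since its mean is at most one.
- The second is at most $2^{mC_E+n\delta}$, by Chebyshev's inequality conditionally on the channel inputs.
- The third is at most $2^{n(H(Y|X_1,X_2,W)+\delta)}$, by (1) and the law of large numbers.

Thus (3) vanishes for $\lambda=2^{n(\bar R+3\delta)}$ and $M=\lfloor2^{n(\bar R+4\delta)}\rfloor$. Fix a list that does at least as well as the average, and let the new key index it. Condition (1) is preserved. Letting $\delta\to0$ completes the proof. ∎

## VI. Achievability Proof of Theorem 2

### A. Labelled group products

Put $n'=\lfloor n\kappa'/\kappa\rfloor$. Take a feasible code for $n'$ source symbols at ratio $\kappa$, and fix its keys at their best values. This gives a keyless code with vanishing error that uses the channel at most $\lfloor\kappa'n\rfloor$ times. We run it on masked sources.

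Choose $s_j$ with $H(T_j)<s_j<(\kappa'/\kappa)H(T_j)$, omitting this step if $T_j$ is constant. By random binning [19], there is a map $\psi_j$ of $T_j^{n'}$ to $\lceil ns_j\rceil$ bits whose output is asymptotically uniform in total variation. Encoder $j$ compresses $T_j^n$ almost losslessly to $\lceil ns_j\rceil$ bits and one-time pads them. It then draws $\hat T_j^{n'}$ from the i.i.d. law, conditioned on $\psi_j(\hat T_j^{n'})$ being the padded string. If that event is empty, which has vanishing probability, it uses a fixed sequence.

For $i\le n$, the encoders use uniform group-valued keys to form

$$\hat G_{1i}=k_{1i}G_{1i},\qquad \hat G_{2i}=G_{2i}k_{2i}.$$

For $i>n$ they draw $\hat G_{ji}$ uniformly. Finally, each draws $\hat X_j^{n'}$ from the conditional law of $X_j$ given $(T_j,G_j)$, evaluated at the masked values.

The masked sources are independent of the true ones, and their law approaches $q_{X_1X_2}^{n'}$ in total variation. Secrecy is therefore perfect. With high probability the decoder obtains $\hat T_1^{n'}$, $\hat T_2^{n'}$ and every $k_{1i}G_{1i}G_{2i}k_{2i}$, and removes the masks. As $s_j\downarrow H(T_j)$, the key rate tends to $H(T_j)+\log|\mathcal G|\le H(X_j)$. This proves (a). ∎

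### B. An invariant of the remaining targets

Now suppose the target is not a labelled group product. Then neither source is constant. Delete null letters, so that the marginals $q_1,q_2$ have full support.

In kind (I), merge letters that give identical rows $f(a,\cdot)$ or identical columns $f(\cdot,b)$. This leaves $\mathcal R_\kappa$ unchanged, since each encoder can merge letters, or split them using private randomness. So assume that the rows are distinct and the columns are distinct.

Call $f$ *Latin* if it is injective in each argument. For Latin $f$ and $b,c\in\mathcal X_2$, define a partial injection of $\mathcal X_1$, called a *move*, by

$$\pi_{b,c}(a)=\tilde a\iff f(a,b)=f(\tilde a,c).$$

Its inverse is $\pi_{c,b}$. A *word* is a composition of moves. Let $\tau(a)$ be the orbit of $a$ under all words. Note that $\tau(a)$ is a function of $f(a,b)$.

Define a function $\theta$ on $\mathcal X_1$ as follows.

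- *Kind (I), not Latin:* $\theta(a)$ is the partition of $\mathcal X_2$ into level sets of $f(a,\cdot)$.
- *Kind (I), Latin:* $\theta(a)$ records, for every word $w$, whether $w(a)$ is defined. If it is, $\theta(a)$ also records the ratio $q_1(w(a))/q_1(a)$ and whether $w(a)=a$.
- *Kind (II):* $\theta(a)=q_{X_2|X_1}(\cdot|a)$.

**Lemma 1.** *After interchanging the encoders if necessary, $H_\theta:=H(\theta(X_1))>0$.*

The proof is in Appendix A.

### C. The channels

Put $r_1=H(X_1)$, $r_2=H(X_2|X_1)$ and $r=r_1+r_2$. Fix a small $\rho>0$ and a block length $N\ge\rho^{-3}$.

Let $\mathcal A_j\subset\mathcal X_j^N$ be the sequences whose type is within $N^{-1/3}$ of $q_j$ in total variation. Designate one element $*_j\in\mathcal A_j$ as the *star*. The *representative* of a source block is the block itself if it lies in $\mathcal A_j$, and $*_j$ otherwise. Define $g$ on $\mathcal A_1\times\mathcal A_2$ as follows.

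- *Kind (I):* $g(a,b)=f(a,b)$ if neither argument is a star, and $g(a,b)=(a,b)$ otherwise. The output indicates which case occurred.
- *Kind (II):* $g(a,b)=(a,b)$ if neither argument is a star and their joint type is within $N^{-1/3}$ of $q_{X_1X_2}$. Otherwise $g$ is an erasure.

Let $M=\lfloor2^{N(H_\theta+\rho^2)}\rfloor$. By the method of types and the law of large numbers, we may take $N$ so large that the following hold.

1. We have $q_j^N(a)\ge2^{-N(H(X_j)+\rho^2)}$ on $\mathcal A_j$, and $|\theta(\mathcal A_1)|\le M$.
2. In kind (I), each *escape variable* has entropy at most $N\rho^2$. This variable equals $X_j^N$ if its representative is the star, and is blank otherwise.
3. In kind (II), $g$ takes at most $2^{N(r+\rho^2)}$ values. The entropy of $(X_1^N,X_2^N)$ given $g$ of the representatives is at most $N\rho^2$.

Let $\varphi:\mathcal A_1\to\mathbb Z_M$ be an injective relabelling of $\theta$. Define $\epsilon$ by

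$$\epsilon\log M=N(\rho r_1+2\rho^2),$$

so that $\epsilon<1$ for small $\rho$. For each integer $L$, the channel is as follows.

- Encoder 1 inputs $(a,u)\in\mathcal A_1\times\mathbb Z_M^{L+1}$ with $\sum_{\ell=0}^Lu_\ell=\varphi(a)$.
- Encoder 2 inputs $(b,d)$, where $b\in\mathcal A_2$ and $d$ has $\lceil N(\rho r_2+2\rho^2)\rceil$ bits.
- The channel independently draws $J$ uniformly from $\{0,\dots,L\}$ and $S\sim\mathrm{Bern}(\epsilon)$.

The outputs are

$$\tilde Y=\big(g(a,b),\ d,\ J,\ S,\ S\,u_J\big),\qquad\tilde Z=\big(J,\ (u_\ell)_{\ell\ne J}\big).$$

Thus $C_E=L\log M$. The interval of bandwidth ratios is

$$N(1+\rho-\rho^2)\le1/\kappa\le N(1+\rho).$$

Writing $\nu=mN$, we have

$$\nu(1+\rho-\rho^2)\le n\le(\nu+N)(1+\rho). \tag{4}$$

### D. Feasibility

The first $\nu$ source symbols form $m$ blocks, whose representatives are sent as $a$ and $b$. The task is completed by one further message from each Encoder $j$, at any rate above $N(\rho r_j+\rho^2)$ bits per channel use. In kind (I), this message describes the escape variables and the last $n-\nu$ source symbols. In kind (II), it consists of two Slepian–Wolf indices [20]. One is for the blocks, with $g$ as decoder side information. The other is for the last $n-\nu$ symbols, at the corner point $(r_1,r_2)$.

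Encoder 2 sends its message in $d$. Encoder 1 applies an erasure code with symbols $c\in\mathbb Z_M$. In each channel use it takes fresh uniform key symbols $k_1,\dots,k_L$ and sets

$$u_\ell=c+k_\ell\quad(1\le\ell\le L),\qquad u_0=\varphi(a)-\sum_{\ell\ge1}u_\ell.$$

The decoder learns $c$ whenever $S=1$ and $J\ne0$. This erasure channel has capacity $\frac L{L+1}N(\rho r_1+2\rho^2)$, which is enough for all large $L$. Given $(a,c)$, any $L$ coordinates of $u$ are uniform, so secrecy is perfect. Hence $(\kappa C_E,0)\in\mathcal R_\kappa$. ∎

### E. Proof of Corollary 1

Take $*_1=*_2$. Encoder 2 one-time pads the first $\nu$ source bits and sends the representatives of the padded blocks. Encoder 1 cribs and sets $a=b$. By property 3, Encoder 2 can describe the erased blocks through $d$. Encoder 1 pads the last $n-\nu$ bits and sends them through the erasure code, with every $k_\ell=0$. All channel inputs are functions of the padded bits, and $n$ key bits are used in total. ∎

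## VII. Converse Proof of Theorem 2

The first lemma shows that each bit of source information in a channel input costs $L$ bits of key, unless the encoder uses private randomness that reaches the decoder.

**Lemma 2.** *Let $\mathbf U$ consist of $m$ words, each with $L+1$ coordinates in a common alphabet. Let $\mathbf J=(J_1,\dots,J_m)$ be i.i.d. uniform on $\{0,\dots,L\}$ and independent of $(X,K,\mathbf U)$. Let $\mathbf E=(U_{t,J_t})_{t\le m}$, and let $\mathbf Z$ be the remaining coordinates. Then*

$$H(K)+(L+1)\,I(X;\mathbf Z|\mathbf J)\ \ge\ L\big[I(X;\mathbf U)-H(\mathbf E|X,K,\mathbf J)\big].$$

*Proof.* Let $\mathbf E^{(s)}=(U_{t,J_t+s})_t$, with addition modulo $L+1$. Given $\mathbf J$, we may identify $\mathbf Z$ with $(\mathbf E^{(1)},\dots,\mathbf E^{(L)})$. Shifting every $J_t$ by $s$ preserves the law of $\mathbf J$. Hence

$$H(\mathbf Z|\mathbf J)\ge\sum_{s=1}^LH\big(\mathbf E^{(s)}\,\big|\,(\mathbf E^{(s')})_{s'\ne s},\mathbf J\big)=L\,H(\mathbf E|\mathbf Z,\mathbf J),$$

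$$H(\mathbf Z|X,K,\mathbf J)\le\sum_{s=1}^LH(\mathbf E^{(s)}|X,K,\mathbf J)=L\,H(\mathbf E|X,K,\mathbf J).$$

The difference of the two left-hand sides is $I(X,K;\mathbf Z|\mathbf J)\le I(X;\mathbf Z|\mathbf J)+H(K)$. Finally,

$$H(\mathbf E|\mathbf Z,\mathbf J)\ge I(X;\mathbf E|\mathbf Z,\mathbf J)=I(X;\mathbf U)-I(X;\mathbf Z|\mathbf J).$$

Combining these bounds proves the lemma. ∎

The second lemma shows that $\theta$ cannot be encrypted, whatever the key rates.

**Lemma 3.** *For every $\zeta>0$ there is $\delta>0$, depending only on $\zeta$ and the target, with the following property. Let $\mathbf A\in\mathcal X_1^\nu$ and $\mathbf B\in\mathcal X_2^\nu$ be produced by separate randomized encoders from $(X_1^n,K_1)$ and $(X_2^n,K_2)$, where $\nu\le n\le(1+\delta)\nu$. Let $Q$ be an independent uniform index in $[1:\nu]$.*

*In kind (I), assume that $q_1^\nu(\mathbf A)\ge2^{-\nu(H(X_1)+\delta)}$ and $q_2^\nu(\mathbf B)\ge2^{-\nu(H(X_2)+\delta)}$ always hold, and that*

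$$H(X_1^n|\mathbf A,K_1),\quad H(X_2^n|\mathbf B,K_2),\quad H\big(f(X_1^n,X_2^n)\,\big|\,f(\mathbf A,\mathbf B),K_1,K_2\big) \tag{5}$$

*are each at most $\delta\nu$.*

*In kind (II), assume that $H(\mathbf A,\mathbf B)\ge\nu(r-\delta)$ and $\|P_{A_QB_Q}-q_{X_1X_2}\|\le\delta$.*

*Then $I(X_1^n;\theta(\mathbf A))\ge\nu(H_\theta-\zeta)$.*

The proof is in Appendix B.

Take codes satisfying (1) on a channel of Section VI-C. Denote the input sequences by $\mathbf A,\mathbf U,\mathbf B,\mathbf D$, and the sequence of values of $g$ by $\mathbf\Gamma$. Define $\mathbf E$ as in Lemma 2, and let $\mathbf E_S$ be its entries at the times when $S=1$. Below, $o(n)$ refers to $n\to\infty$ on a fixed channel. Constants in $O(\rho)$ depend only on the target, and in particular not on $L$.

**Step 1: both sources are described in full.** In kind (I), put

$$\Omega_1=(\mathbf A,K_1,\mathbf J,\mathbf S,\mathbf E_S),\qquad\Omega_2=(\mathbf B,\mathbf D,K_2).$$

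The pairs $(X_j^n,\Omega_j)$ are independent, and $(\Omega_1,\Omega_2)$ determines the decoder's observations. By Fano's inequality, uniformly in $i$,

$$\sum_bq_2(b)\,H(f(X_{1i},b)|\Omega_1)=H(f(X_{1i},X_{2i})|\Omega_1,\Omega_2,X_2^n)\to0.$$

The rows are distinct, so $(f(X_{1i},b))_b$ determines $X_{1i}$. Together with the symmetric argument, this gives

$$H(X_j^n|\Omega_j)=o(n),\qquad j=1,2. \tag{6}$$

Put $\Lambda=(\mathbf A,\mathbf B)$ in kind (I) and $\Lambda=\mathbf\Gamma$ in kind (II). In both kinds $H(\Lambda)\le\nu(r+2\rho^2)$. By (6) in kind (I), and by Fano's inequality in kind (II),

$$H(X_1^n,X_2^n|\Lambda,\mathbf D,\mathbf E_S,K_1,K_2,\mathbf J,\mathbf S)=o(n).$$

**Step 2: there is little private randomness.** Step 1 gives

$$\begin{aligned}nr-o(n)&\le I(X_1^n,X_2^n;\Lambda,\mathbf D,\mathbf E_S|K_1,K_2,\mathbf J,\mathbf S)\\&\le H(\Lambda)+H(\mathbf D)+H(\mathbf E_S|\mathbf S)-H(\mathbf E_S|X_1^n,K_1,\mathbf J,\mathbf S).\end{aligned}$$

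Here we used that $\mathbf U$ is independent of $(X_2^n,K_2)$ given $(X_1^n,K_1)$. By construction,

$$H(\mathbf D)+H(\mathbf E_S|\mathbf S)\le\nu(\rho r+5\rho^2). \tag{7}$$

Expand the subtracted entropy by the chain rule, and condition each term on all earlier entries of $\mathbf E$. This shows that it is at least $\epsilon H(\mathbf E|X_1^n,K_1,\mathbf J)$. Using (4),

$$\epsilon H(\mathbf E|X_1^n,K_1,\mathbf J)+\big[\nu(r+2\rho^2)-H(\Lambda)\big]\le\nu\rho^2(r+7)+o(n).$$

Both terms on the left are nonnegative, and $\epsilon\ge N\rho r_1/\log M$. Hence, for large $n$,

$$H(\mathbf E|X_1^n,K_1,\mathbf J)\le O(\rho)\,m\log M,\qquad H(\Lambda)\ge\nu(r-O(\rho)). \tag{8}$$

**Step 3: Lemma 3 applies with $\delta=O(\rho)$.** The condition on $n$ follows from (4). Note also that $m\le\rho\nu$.

In kind (I), property 1 gives the probability bounds, and (6) and (7) bound the first two entropies in (5). Let $\alpha_j$ be the expected fraction of channel uses in which Encoder $j$ sends its star. Then

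$$\nu(H(X_1)-O(\rho))\le H(\mathbf A)\le m+(1-\alpha_1)\,\nu\,(H(X_1)+\rho^2).$$

So $\alpha_1=O(\rho)$, and likewise $\alpha_2=O(\rho)$. It follows that

$$H(\mathbf\Gamma|f(\mathbf A,\mathbf B))\le m+(\alpha_1+\alpha_2)\,\nu\,(r+2\rho^2)=O(\rho)\nu.$$

The states $(\mathbf J,\mathbf S)$ are independent of the sources, keys and inputs. Thus this bound, (7) and Fano's inequality control the third entropy in (5).

In kind (II), let $\alpha$ be the expected fraction of erasures in $\mathbf\Gamma$. Then $H(\mathbf\Gamma)\le m+(1-\alpha)\nu(r+\rho^2)$, so (8) gives $\alpha=O(\rho)$. The law of $(A_Q,B_Q)$ is the expected joint type, which is within $\alpha+\rho$ of $q_{X_1X_2}$. Also $H(\mathbf A,\mathbf B)\ge H(\mathbf\Gamma)\ge\nu(r-O(\rho))$.

**Step 4: the key bound.** Since $\mathbf U$ determines $\theta(\mathbf A)$, Lemma 3 gives $I(X_1^n;\mathbf U)\ge\nu(H_\theta-\zeta)$ when $\rho$ is small enough. Apply Lemma 2 with $(X,K)=(X_1^n,K_1)$. Using (2), (8) and $m\log M\le\nu(H_\theta+\rho^2)$, we obtain

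$$R_{01}\ge\kappa L\log M\left(\frac{H_\theta-\zeta}{H_\theta+\rho^2}-O(\rho)\right).$$

Choose $\zeta$ and then $\rho$ so that the bracket is at least $1-\eta$. These choices do not depend on $L$, which proves (b). ∎

## VIII. Converse Proof of Theorem 3

Take codes with cribbing that satisfy (1), with error probabilities $\varepsilon_n\to0$. Let $\mathbf U=\tilde X_2^m$, and write the decoder's channel output as $(\mathbf J,\mathbf E,\mathbf C)$. Put $K=(K_1,K_2)$ and $\Omega=(\mathbf C,\mathbf U,K_1)$.

We use two independence properties. First, $(X_1^n,K_1)$ is independent of $(X_2^n,K_2,\mathbf U,\mathbf J)$. Second, $(X_1^n,K_1,\mathbf C)$ is conditionally independent of $(X_2^n,K_2,\mathbf J)$ given $\mathbf U$.

Since the decoder recovers $X_2^n$,

$$\begin{aligned}2m&\ge H(\mathbf E,\mathbf C|K,\mathbf J)\\&=I(X_2^n;\mathbf E,\mathbf C|K,\mathbf J)+H(\mathbf E|X_2^n,K,\mathbf J)+H(\mathbf C|\mathbf E,X_2^n,K,\mathbf J)\\&\ge n-o(n)+H(\mathbf E|X_2^n,K_2,\mathbf J)+H(\mathbf C|\mathbf U,K_1)\\&\ge3n-o(n)+H(\mathbf E|X_2^n,K_2,\mathbf J)-H(X_1^n|\Omega).\end{aligned} \tag{9}$$

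The last step uses $H(\mathbf C|\mathbf U,K_1)\ge I(X_1^n;\mathbf C|\mathbf U,K_1)=2n-H(X_1^n|\Omega)$.

We claim that

$$H(X_1^n|\Omega)\le I(X_2^n;\mathbf U)+o(n). \tag{10}$$

Fix $i$. For $s\in\{0,1\}$, let $p_s=P(X_{2i}=s|\mathbf U)$, and let $e_s\in[0,1]$ be the entropy of $X_{1i}(s)$ given the realized value of $\Omega$. Conditional independence and Fano's inequality give

$$\mathbb E[p_0e_0+p_1e_1]=H\big(X_{1i}(X_{2i})\,\big|\,\Omega,X_2^n,K_2,\mathbf J\big)\le h(\varepsilon_n).$$

For $0<\beta<1/2$, we always have

$$e_0+e_1\le1-h(p_1)+h(\beta)+(p_0e_0+p_1e_1)/\beta .$$

If both $p_s\ge\beta$, the last term alone suffices. If $p_s<\beta$ for some $s$, then $h(p_1)\le h(\beta)$, $e_s\le1$, and the last term bounds $e_{1-s}$. Taking expectations,

$$H(X_{1i}|\Omega)\le I(X_{2i};\mathbf U)+h(\beta)+h(\varepsilon_n)/\beta.$$

Sum over $i$, and use $\sum_iI(X_{2i};\mathbf U)\le I(X_2^n;\mathbf U)$. Letting $\beta\to0$ slowly with $n$ proves (10).

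Together, (9) and (10) give

$$I(X_2^n;\mathbf U)-H(\mathbf E|X_2^n,K_2,\mathbf J)\ge3n-2m-o(n).$$

Lemma 2 with $(X,K)=(X_2^n,K_2)$, combined with (2), now yields $R_{02}\ge(3-2\kappa)L$. ∎

## IX. Conclusion

With pairwise keys, the key rate needed for secure coordination can be set by the eavesdropper's capacity rather than by the entropy of what is hidden. Theorem 1 bounds this effect, and Example 1 attains the bound. Among functions of independent sources and lossless transmission problems, without side information or cribbing, only labelled group products avoid it.

The classification lets the construction choose the bandwidth ratio, and we do not know whether it holds with $\kappa$ fixed at one. Randomized targets, general functions of dependent sources, and side information also remain to be classified.

## Appendix A: Proof of Lemma 1

In kind (II), the sources are dependent, since otherwise the target is a labelled group product with the trivial group. So $\theta$ is not constant.

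In kind (I), suppose first that $f$ is not Latin. After interchanging the encoders if necessary, $f(a,b)=f(a,c)$ for some $a$ and $b\ne c$. The columns are distinct, so another row separates $b$ from $c$. Hence $\theta$ is not constant.

Now let $f$ be Latin, and suppose that $\theta$ and its analogue on $\mathcal X_2$ are both constant. We show that the target is a labelled group product.

Each move on $\mathcal X_1$ is defined everywhere or nowhere. Those defined everywhere generate a permutation group $\mathcal G$. For $w\in\mathcal G$, the ratio $q_1(wa)/q_1(a)$ does not depend on $a$, so it equals one. An element that fixes one point fixes all points. Thus $\mathcal G$ acts freely and preserves $q_1$. Choose a representative $a_t$ of each orbit $t$. Then $X_1=G_1a_{T_1}$, where $T_1=\tau(X_1)$ and $G_1$ is uniform and independent of $T_1$.

Any two columns have equal or disjoint sets of values. Let $T_2$ be the value set of column $X_2$. Choose a column $b_t$ for each value set $t$, and put $G_2=\pi_{X_2,b_{T_2}}\in\mathcal G$. Then

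$$Y=f(G_2G_1a_{T_1},\,b_{T_2}),$$

so $Y$ and $(T_1,T_2,G_2G_1)$ determine each other.

It remains to show that $G_2$ is uniform given $T_2$. Take a generator $w=\pi_{b,b'}$ and any $a$. Consider the move on $\mathcal X_2$ that sends $c$ to $\tilde c$ when $f(a,c)=f(wa,\tilde c)$. It is defined at $b$. By the argument above, applied to $\mathcal X_2$, it is therefore a permutation that preserves $q_2$.

Let $(t,v)$ and $(\tilde t,\tilde v)$ be the values of $(T_2,G_2)$ at $c$ and $\tilde c$. Then $f(va,b_t)=f(\tilde vwa,b_{\tilde t})$. This forces $\tilde t=t$ and, by freeness, $\tilde v=vw^{-1}$. So the law of $(T_2,G_2)$ is invariant under right multiplication by $\mathcal G$, as required.

Passing to the opposite group gives Definition 3, which is a contradiction. ∎

## Appendix B: Proof of Lemma 3

Suppose the lemma fails for some $\zeta$, and take counterexamples with $\delta\to0$. Here $o(\nu)$ denotes a quantity whose ratio to $\nu$ vanishes along this sequence.

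Given $X_1^n$, draw a copy $(K_1',\mathbf A')$ of $(K_1,\mathbf A)$, conditionally independent of everything else. Pass to a subsequence on which $(A_Q,A'_Q,B_Q)$ converges in law to some $(A,A',B)$. We shall show that

$$A\sim q_1,\qquad H(\mathbf A)\ge\nu H(X_1)-o(\nu),\qquad\theta(A)=\theta(A')\ \text{a.s.} \tag{11}$$

These facts imply

$$H(\theta(\mathbf A))\ge H(\mathbf A)-\nu H(A_Q|\theta(A_Q))\ge\nu H_\theta-o(\nu),$$

$$H(\theta(\mathbf A)|X_1^n)=H(\theta(\mathbf A)|X_1^n,\mathbf A')\le\nu H(\theta(A_Q)|\theta(A'_Q))=o(\nu).$$

Subtracting gives the required contradiction.

**Kind (II).** Both $(A,B)$ and $(A',B)$ have law $q_{X_1X_2}$. Moreover,

$$H(\mathbf B)\ge H(\mathbf A,\mathbf B)-\nu H(A_Q|B_Q)\ge\nu H(X_2)-o(\nu),$$

and similarly for $\mathbf A$. Data processing gives $I(\mathbf A,\mathbf A';\mathbf B)\le nI(X_1;X_2)$, so

$$\nu H(B_Q|A_Q,A'_Q)\ge H(\mathbf B|\mathbf A,\mathbf A')\ge\nu H(X_2|X_1)-o(\nu).$$

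In the limit, $H(B|A,A')=H(B|A)=H(B|A')$. Hence $q(\cdot|A)=P_{B|AA'}(\cdot|A,A')=q(\cdot|A')$, which proves (11).

**Kind (I): common estimates.** The hypotheses give

$$\nu(H(X_1)-\delta)\le I(X_1^n;\mathbf A|K_1)\le H(\mathbf A|K_1)\le H(\mathbf A)\le\mathbb E[-\log q_1^\nu(\mathbf A)]\le\nu(H(X_1)+\delta).$$

Therefore

$$H(\mathbf A|K_1)=\nu H(X_1)+o(\nu),\quad H(\mathbf A|X_1^n,K_1)=o(\nu),\quad D(P_{\mathbf A}\|q_1^\nu)=o(\nu).$$

The corresponding statements hold for $\mathbf B$, which is independent of $\mathbf A$. Superadditivity and convexity of divergence give $D(P_{A_QB_Q}\|q_1q_2)\to0$. So $(A,B)$ and $(A',B)$ have law $q_1q_2$. Since $\nu H(B_Q|A_Q,A'_Q)\ge H(\mathbf B)$, the limit $B$ is independent of the pair $(A,A')$.

Put $\mathbf F=f(\mathbf A,\mathbf B)$, $\mathbf F'=f(\mathbf A',\mathbf B)$, $\mathbf Y=f(X_1^n,X_2^n)$ and $\mathbf K=(K_1,K_1',K_2)$. Then

$$H(\mathbf F|\mathbf Y,K_1,K_2)=H(\mathbf F|K_1,K_2)+H(\mathbf Y|\mathbf F,K_1,K_2)-nH(Y)=o(\nu),$$

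because $H(\mathbf F)\le\nu H(F_Q)=\nu H(Y)+o(\nu)$ and $n\ge\nu$. The same holds for the copy. Passing through $X_1^n$ and through $\mathbf Y$, respectively, we get

$$H(\mathbf A'|\mathbf A,K_1,K_1')=o(\nu),\qquad H(\mathbf F'|\mathbf F,\mathbf K)=o(\nu). \tag{12}$$

Write $F=f(A,B)$ and $F'=f(A',B)$.

**Kind (I), not Latin.** By (12),

$$\begin{aligned}\nu H(B_Q|A_Q,A'_Q,F_Q,F'_Q)&\ge H(\mathbf B|\mathbf A,\mathbf A',\mathbf F,\mathbf F',\mathbf K)\\&\ge H(\mathbf B|K_2)-H(\mathbf F|\mathbf A)-o(\nu)\\&\ge\nu H(X_2|X_1,Y)-o(\nu).\end{aligned}$$

In the limit, $H(B|A,A',F,F')\ge H(B|A,F)$, so $I(B;F'|A,A',F)=0$. Since $F'$ is a function of $(A',B)$, it is then a function of $(A,A',F)$. As $B$ has full support and is independent of $(A,A')$, the partition $\theta(A)$ refines $\theta(A')$. By symmetry the two are equal.

**Kind (I), Latin.** Define

$$V=\big(Q,\ A^{Q-1},\ A'^{\,Q-1},\ \tau(\mathbf A),\ K_1,\ K_1'\big).$$

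The variables $(B^{i-1},\mathbf F,\mathbf F')$ determine $(A^{i-1},A'^{\,i-1},\tau(\mathbf A))$. Also $(\mathbf B,\mathbf F)$ determines $\mathbf A$. The chain rule and (12) therefore give

$$\begin{aligned}\nu H(B_Q|V,F_Q,F'_Q)&\ge H(\mathbf B|\mathbf F,\mathbf F',\mathbf K)\\&\ge H(\mathbf A,\mathbf B|\mathbf K)-H(\mathbf F)-o(\nu)\\&\ge\nu H(X_2|Y)-o(\nu).\end{aligned}$$

Here $H(\mathbf A,\mathbf B|\mathbf K)=H(\mathbf A|K_1)+H(\mathbf B|K_2)$, because $K_1'$ is independent of all unprimed variables. Similarly,

$$\nu H(A_Q,A'_Q|V)=H(\mathbf A,\mathbf A'|\tau(\mathbf A),K_1,K_1')\le\nu H(X_1|\tau(X_1))+o(\nu),$$

$$\nu H(B_Q|V,A_Q,A'_Q)=\sum_iH(B_i)\ge\nu H(X_2)-o(\nu).$$

By the support lemma [20, Appendix C], we may replace $V$ by a variable on a fixed finite alphabet, preserving these three conditional entropies and the law of $(A_Q,A'_Q,B_Q)$. Pass to a further subsequence. In the limit, $B$ is independent of $(V,A,A')$, and

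$$H(B|V,F,F')=H(B|F)=H(B|F'),\qquad H(A,A'|V)\le H(X_1|\tau(X_1)). \tag{13}$$

Let $\mu_v$ be the law of $(A,A')$ given $V=v$. Suppose that $\mu_v(a,a')>0$ and that $\pi=\pi_{b,c}$ is defined at $a$. Put $y=f(a,b)$ and $y'=f(a',b)$. By (13), the law of $B$ given $(v,y,y')$ is $q_{X_2|Y}(\cdot|y)$, which gives $c$ positive probability. Hence $y'$ occurs in column $c$, and $\pi$ is defined at $a'$. Comparing the conditional probabilities of $c$ and $b$, and then using the symmetry of (13), gives

$$\frac{\mu_v(\pi a,\pi a')}{\mu_v(a,a')}=\frac{q_1(\pi a)}{q_1(a)}=\frac{q_1(\pi a')}{q_1(a')}. \tag{14}$$

By induction and symmetry, the same words are defined at $a$ and at $a'$, with the same ratios. Moreover, $(wa,wa')$ remains in the support of $\mu_v$ for each such word $w$.

Summing (14) over $a'$ shows that

$$\frac{P(A=\pi a\,|\,v)}{q_1(\pi a)}\ge\frac{P(A=a\,|\,v)}{q_1(a)},$$

and the inverse move gives equality. So $A$ is independent of $V$ given $\tau(A)$, and $H(A|V)\ge H(X_1|\tau(X_1))$. The last inequality in (13) now forces $H(A'|A,V)=0$. By symmetry, $H(A|A',V)=0$.

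The support of $\mu_v$ is therefore the graph of a partial bijection. Since it contains both $(a,a')$ and $(wa,wa')$, we have $wa=a$ exactly when $wa'=a'$. Thus $\theta(a)=\theta(a')$, which completes the proof of (11). ∎
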